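# Approximating the multiple knapsack problem with collapsing capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacity of a collapsing knapsack is a nonincreasing function of the number of items it holds. A single such knapsack can be rewritten as a standard one. We ask what happens when several of them, each with its own capacity function, compete for the same items. For any number of knapsacks we give a deterministic $(1-\varepsilon)$-approximation in time $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}|I|^{O(1)}$, where $n$ is the number of items and $|I|$ the input length. The best earlier guarantee known to us is $1-1/e$. Under the Satisfiability Hypothesis of Stearns and Hunt the exponent is nearly optimal: no scheme runs in time $2^{\mathrm{poly}(1/\varepsilon)}|I|^{O(\varepsilon^{-\rho})}$ with $\rho<1$. Under that hypothesis, several collapsing knapsacks are therefore harder to approximate than several standard ones. For a fixed number $m\ge2$ of expanding knapsacks, we show that the approximation threshold is exactly $1/2$ unless $\mathcal P=\mathcal{NP}$.

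*Keywords:* Collapsing knapsack problem; Multiple knapsack problem; Approximation scheme

## 1. Introduction

In the *multiple knapsack problem*, items of maximum total value are to be distributed over several knapsacks. Letting every capacity depend on the number of items packed gives the *collapsing multiple knapsack problem*

$$
\begin{aligned}
\text{(CMKP)}\quad\text{maximize}\quad&\sum_{j=1}^m\sum_{i\in S_j}c_i\\
\text{subject to}\quad&\sum_{i\in S_j}a_i\le b_j(|S_j|)\quad\text{whenever }S_j\ne\emptyset,\\
&S_1,\dots,S_m\subseteq\{1,\dots,n\}\text{ pairwise disjoint}.
\end{aligned}
$$

The values $c_i$ and weights $a_i$ are positive integers. Each $b_j$ is a nonincreasing function with nonnegative integer values, given as a table on $\{1,\dots,n\}$, and we put $b_j(k)=0$ for $k>n$. Feasible solutions are called *packings*. We write OPT for the optimal value and $|I|$ for the input length, and we assume $n\ge2$.

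The case $m=1$ goes back to Posner and Guignard [19]. It models a communication band, or a time-shared computer, on which every additional user causes overhead. CMKP arises when there are several bands or computers with different overheads. Knapsacks with nondecreasing capacity functions are called *expanding*.

Pferschy, Pisinger and Woeginger [18] reduced one collapsing knapsack to a standard knapsack with $2n$ items. They also observed that their methods apply to arbitrary capacity functions. Thus one collapsing knapsack is essentially a standard knapsack, and the direction of monotonicity does not matter. We ask whether these two conclusions survive for several knapsacks. The question appears not to have been studied. The extension considered by Della Croce, Salassa and Scatamacchia [6] is a different one, with more than one capacity constraint.

For constant capacities, Chekuri and Khanna [5] gave a polynomial-time approximation scheme, and Jansen [14] reached time $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}+|I|^{O(1)}$. Doron-Arad, Kulik and Shachnai [8] gave an efficient randomized scheme for identical knapsacks with a common cardinality bound. These methods use the fact that the knapsacks are identical or ordered by size. Capacity functions may cross, so CMKP has no such order. The best guarantee we know of that applies to CMKP is the ratio $1-1/e$ of Fleischer et al. [11] for separable assignment problems.

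In Sections 2 and 3 we give an approximation scheme for CMKP, with $m$ part of the input, that runs in time $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}|I|^{O(1)}$. Section 2 reduces the items to $O(\varepsilon^{-1}\log n)$ types by known techniques. Section 3 shows that the knapsacks carrying much value can be repacked sparsely, which brings them within reach of dynamic programming. Hashing separates them from the other knapsacks, which are filled by linear programming.

In Section 4 we show, assuming the Satisfiability Hypothesis, that the exponent cannot be lowered to $O(\varepsilon^{-\rho})$ for any $\rho<1$, even if a factor $2^{\mathrm{poly}(1/\varepsilon)}$ is allowed. In particular, Jansen's running time is then unattainable for CMKP. Section 5 shows that monotonicity now matters. For fixed $m\ge2$, expanding knapsacks can be approximated within $1/2-\varepsilon$, and every ratio above $1/2$ is $\mathcal{NP}$-hard.

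## 2. Reduction to few item types

Since $b_j$ is nonincreasing, a set that fits knapsack $j$ still fits after items are removed or replaced by items that are no heavier. We use this throughout Sections 2 and 3.

Let $\varepsilon=1/E$, where $E=2^\lambda$ for an integer $\lambda\ge2$. If $n<E$, a recursion over subsets solves the problem exactly in time $3^n|I|^{O(1)}$, so we assume $n\ge E$.

Delete the items that fit no knapsack on their own. If none remains, the problem is trivial. Otherwise the largest remaining value satisfies $c_{\max}\le\mathrm{OPT}\le nc_{\max}$. Deleting also the items of value below $c_{\max}/n^2$ costs at most $\varepsilon\,\mathrm{OPT}$. The *level* of item $i$ is $\lfloor\log_2c_i\rfloor$. At most $L=\lceil2\log_2n\rceil+1$ levels occur.

One rounding operation will be used three times. Fix positive numbers $p_t$ and a *unit* $\eta>0$. The *code* of a nonnegative integer vector $x$ is the vector $z$ with $z_t=\lfloor p_tx_t/\eta\rfloor$. The *decoding* of a nonnegative integer vector $z$ is the vector $x'$ with $x'_t=\lceil\eta z_t/p_t\rceil$. Coding followed by decoding gives

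$$x'\le x\qquad\text{and}\qquad p_tx_t-\eta<\eta z_t\le p_tx'_t.\tag{1}$$

Write $|z|=\sum_tz_t$. For positive integers $K$ and $T$, the number of nonnegative integer vectors on a given set of at most $T$ coordinates with $|z|\le KT$ is at most

$$\binom{KT+T}{T}\le(e(K+1))^T.\tag{2}$$

We first guess which items to pack, following Chekuri and Khanna [5].

**Lemma 1.** *In time $n^{O(E\lambda)}|I|^{O(1)}$ one can list $n^{O(E\lambda)}$ item sets such that one of them can be packed completely and has value at least $(1-4\varepsilon)\mathrm{OPT}$.*

**Proof.** Round each value of level $\ell$ down to a multiple of $\varepsilon2^\ell$. This leaves at most $EL$ classes of equal value. The optimum $V$ for the rounded values satisfies $V\ge(1-\varepsilon)^2\mathrm{OPT}$ and $c_{\max}/2<V\le nc_{\max}$. By exchanging items we may assume that it is attained by the $x_h$ lightest items of each class $h$.

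Try all $\mu=2^rc_{\max}$ with $0\le r\le\lceil\log_2n\rceil$. One of them satisfies $V\le\mu<2V$. With the rounded values as coefficients and with unit $\varepsilon\mu/(EL)$, the code of $x$ has coordinate sum at most $E^2L$.

Enumerate and decode all such codes, taking the indicated number of lightest items from each class whenever that many exist. By (1), the correct code gives a packable set and loses at most $\varepsilon\mu\le2\varepsilon V$. By (2), the list has the stated size. □

The algorithm treats every nonempty listed set $U$ in the same way and always produces a feasible packing. In the analysis, $U$ is the set promised by Lemma 1, and $c(U)$ is its value.

Give an item of level $\ell$ the *mass* $2^\ell$, so that its value is less than twice its mass. Let $P\le c(U)$ be the total mass of $U$.

We apply linear grouping [10] within each level $\ell$. Put $g=\lfloor\varepsilon P/(2^\ell L)\rfloor$ and sort the items of $U$ in this level by nonincreasing weight. Discard the first $g$ items, or all of them if there are fewer. Cut the rest into consecutive groups of $g+1$ items, the last group possibly being smaller. The total discarded mass is at most $\varepsilon P$.

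Each group is a *type* $t$. It has $d_t$ items, each of mass $p_t$, and its largest weight is $w_t$. A full group has mass greater than $\varepsilon P/L$, so the number of types is at most

$$T=2EL.$$

A *pattern* is a nonnegative integer vector $x$ indexed by the types. Its mass is $p\cdot x$. It *fits* knapsack $j$ if $x=0$ or $w\cdot x\le b_j(|x|)$.

**Lemma 2.** *There are patterns $x^1,\dots,x^m$ such that $x^j$ fits knapsack $j$ and $\sum_jx^j=d$.*

**Proof.** Consider the item in position $r>g$ of a level, and let $t$ be its type. Its group starts in position $r-g$ or later, so the item in position $r-g$ weighs at least $w_t$. In a packing of $U$, replace the item in position $r-g$ by one unit of type $t$. Do this for all $r$ and all levels, and remove the items that were not replaced. □

Order the types of each level as they were created, heaviest first. A *prefix* is an initial segment, possibly empty, of the types of one level. For real vectors $v$ and $y$ define

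$$\Delta(v,y)=\sum_{\ell}\ \max_{Q\text{ prefix of level }\ell}\ \sum_{t\in Q}p_t(v_t-y_t).$$

Directly from the definition,

$$\Delta(v,y)\le\sum_tp_t(v_t-y_t)^+,\qquad\Delta(v,y)\le\Delta(v,v')+\Delta(v',y).\tag{3}$$

**Lemma 3.** *Let $y^j$ fit knapsack $j$ for each $j$, and let $y=\sum_jy^j$. Then a packing of value at least $c(U)-2\varepsilon P-2\Delta(d,y)$ can be constructed in polynomial time.*

**Proof.** Regard $y^j_t$ as a number of slots of type $t$ in knapsack $j$. Such a slot can take any item of type $t$ or of a later type in the same level.

Fix a level and let $q=\max_Q\sum_{t\in Q}(d_t-y_t)\ge0$. List its grouped items and its slots in the order of their types. Drop the first $q$ items, and put the $r$th remaining item into the $r$th slot. If this item has type $t$ and $Q$ is the prefix ending in $t$, then

$$r\le\sum_{t'\in Q}d_{t'}-q\le\sum_{t'\in Q}y_{t'}.$$

Hence the slot exists and can take the item. Over all levels the dropped items have mass $\Delta(d,y)$, and grouping discarded at most a further $\varepsilon P$. □

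## 3. An approximation scheme for CMKP

It remains to find fitting patterns whose sum $y$ satisfies $\Delta(d,y)=O(\varepsilon P)$. Put

$$D=\lambda T,\qquad\theta=P/D,\qquad\eta=P/(6E^2D).$$

Fix the patterns $x^j$ of Lemma 2, which are unknown to the algorithm. Knapsack $j$ is *rich* if $p\cdot x^j>\theta$, and *poor* otherwise. At most $D$ knapsacks are rich.

The patterns of the rich knapsacks may have $DT$ nonzero entries, which is of order $\log^2n$ for fixed $\varepsilon$. Rounding all of them accurately would require too fine a unit for a state space of polynomial size. However, feasibility depends only on cardinality and total weight, and this allows us to remove most nonzero entries first.

**Lemma 4.** *There are nonnegative integer vectors $z^j$, one for each rich knapsack $j$, whose decodings with unit $\eta$ fit the respective knapsacks. Their sum $z$ satisfies $|z|\le6E^2D$, and the numbers*

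$$p_t\sum_{j\text{ rich}}x^j_t-\eta z_t$$

*are nonnegative and add up to at most $2\varepsilon P$.*

**Proof.** Call type $t$ *valuable* if $p_t>\varepsilon P/(3D)$. There are at most $3ED$ items of valuable types, so they account for at most $3ED$ nonzero entries $x^j_t$. Keep all entries of valuable types fixed.

Treat the other entries of the rich patterns as nonnegative real variables. Require that $|x^j|$ and $w\cdot x^j$ keep their values for each rich $j$, and that $\sum_{j\text{ rich}}x^j_t$ keeps its value for each $t$. This is a feasible system of at most $2D+T\le3D$ equations. It therefore has a basic feasible solution with at most $3D$ nonzero variables.

Round that solution down. The mass lost is at most $3D\cdot\varepsilon P/(3D)=\varepsilon P$. No cardinality or weight increases, so the resulting patterns fit. Together they have at most $3ED+3D\le6ED$ nonzero entries.

Let the $z^j$ be their codes with unit $\eta$. By (1), the decodings fit, and the additional loss is at most $6ED\eta=\varepsilon P$. Finally, $|z|\le P/\eta=6E^2D$. □

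Let $Z$ be the set of nonnegative integer vectors $z$, indexed by the types, with $|z|\le6E^2D$. By (2), $|Z|=2^{O(T\lambda)}$. For a set $R$ of knapsacks, define $Z(R)\subseteq Z$ by $Z(\emptyset)=\{0\}$ and, for $j\notin R$,

$$Z(R\cup\{j\})=Z\cap\{z+z' : z\in Z(R),\ z'\in Z,\text{ the decoding of }z'\text{ fits }j\}.\tag{4}$$

The unit here is $\eta$. The recursion computes $Z(R)$ with $O(m|Z|^2)$ tests, and backtracking recovers the patterns. If $R$ contains all rich knapsacks, then $Z(R)$ contains the vector of Lemma 4.

We cannot afford to enumerate the possible sets of rich knapsacks, but a superset containing little else will do. The next lemma is a weighted form of random separation [2].

**Lemma 5.** *One can list $O(m^2)(eE)^D$ sets of knapsacks such that one of them, $R$, contains all rich knapsacks and satisfies $\sum_{j\in R,\ j\text{ poor}}p\cdot x^j\le\varepsilon P$.*

**Proof.** Take a prime $q$ with $m<q\le2m$ and consider the functions

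$$h(j)=((\alpha j+\beta)\bmod q)\bmod ED,\qquad1\le\alpha<q,\quad0\le\beta<q.$$

Under a uniformly random such function, two distinct knapsacks collide with probability at most $1/(ED)$ [4]. List $h^{-1}(X)$ for every $h$ and every $X\subseteq\{0,\dots,ED-1\}$ with $|X|\le D$. There are at most $(eE)^D$ choices of $X$.

Now let $X$ be the image of the rich knapsacks under $h$. A given poor knapsack lies in $h^{-1}(X)$ with probability at most $D/(ED)=\varepsilon$. The expected mass of the poor knapsacks in $h^{-1}(X)$ is thus at most $\varepsilon P$, and some $h$ meets this bound. □

For the knapsacks outside $R$ we prepare a *catalogue* of patterns. For each $\mu=2^{-r}\theta$ with $0\le r\le\lceil\log_2m\rceil$, decode all vectors of coordinate sum at most $ET$ with unit $\varepsilon\mu/T$. Keep the patterns of mass at most $\theta$. The catalogue contains $0$ and has size $(1+\log m)2^{O(T\lambda)}$.

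Given $R$ and $z\in Z(R)$, introduce a variable $\xi_{jx}\ge0$ for each $j\notin R$ and each catalogue pattern $x$ that fits $j$. Consider

$$
\begin{aligned}
\text{(LP)}\quad\text{minimize}\quad&\sum_t(p_td_t-\eta z_t-p_t\bar y_t)^+\\
\text{subject to}\quad&\bar y=\sum_{j\notin R}\sum_x\xi_{jx}\,x,\qquad\sum_x\xi_{jx}=1\quad(j\notin R).
\end{aligned}
$$

With one extra variable for each positive part, this is a linear program.

**Lemma 6.** *For the set $R$ of Lemma 5 and the vector $z$ of Lemma 4, the optimal value of (LP) is at most $6\varepsilon P$.*

**Proof.** Every $j\notin R$ is poor. If $p\cdot x^j\le\theta/m$, select the zero pattern for $j$. These choices lose mass at most $\theta\le\varepsilon P$ altogether.

Otherwise one of the numbers $\mu$ satisfies $p\cdot x^j\le\mu<2p\cdot x^j$. Coding and decoding $x^j$ with unit $\varepsilon\mu/T$ gives a fitting catalogue pattern and loses at most $2\varepsilon\,p\cdot x^j$. Select this pattern.

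The loss is thus at most $3\varepsilon P$ outside $R$, at most $\varepsilon P$ on the poor knapsacks in $R$, and at most $2\varepsilon P$ on the rich knapsacks. All three losses are nonnegative in every coordinate, so the objective value equals their sum. □

To round (LP) we use repeated halving, an idea due to Karmarkar and Karp [15].

**Lemma 7.** *From a solution of (LP) one can compute fitting patterns $y^j$, $j\notin R$, with $\Delta(\bar y,\sum_{j\notin R}y^j)\le2\varepsilon P$. The time is polynomial in the size of the program and the solution.*

**Proof.** Call a knapsack *split* if at least two of its variables are positive. Given any $k$ linear forms in $\xi$, we can preserve their values, without enlarging the support of $\xi$, so that at most $k$ knapsacks are split. Indeed, with $m'$ knapsacks a basic feasible solution has at most $m'+k$ positive variables, and every knapsack needs at least one.

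Apply this first to the coordinates of $\bar y$. At most $T$ split knapsacks remain.

Suppose now that $F$ knapsacks are split, and let $s$ be their joint contribution to $\sum_{j,x}\xi_{jx}x$. Then $p\cdot s\le F\theta$. Measure each prefix $Q$ by $\sum_{t\in Q}p_ts_t$. In each level and for each integer $i\ge1$, mark the shortest prefix of measure at least $2i\theta$, if there is one. At most $F/2$ prefixes are marked. Change the variables of these $F$ knapsacks so that all marked prefixes keep their measure and at most $F/2$ knapsacks remain split.

Consider a prefix whose old measure lies in $[2i\theta,2(i+1)\theta)$. Either $i=0$, or it contains a marked prefix of measure at least $2i\theta$. In both cases its new measure is at least $2i\theta$. Hence every prefix loses less than $2\theta$, and the round contributes at most $2L\theta$ to $\Delta$.

After $\log_2(T/L)=\lambda+1$ rounds, at most $L$ knapsacks are split. Give them the zero pattern, which removes mass at most $L\theta$. By (3), the total error is at most

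$$(2\lambda+3)L\theta=\frac{2\lambda+3}{2\lambda}\,\varepsilon P\le2\varepsilon P.\qquad\square$$

**Theorem 8.** *For $0<\varepsilon\le1/2$ and any number of knapsacks with nonincreasing capacity functions, a packing of value at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}|I|^{O(1)}$.*

**Proof.** First let $\varepsilon=1/E$ as above. Try every set $U$ listed in Lemma 1, every set $R$ listed in Lemma 5, and every $z\in Z(R)$. Recover patterns for the knapsacks in $R$ from (4). Solve (LP) and apply Lemma 7 to obtain patterns for the others. Convert the patterns into a packing by Lemma 3, and return the best packing found.

Consider the correct choice of $U$, $R$ and $z$. Let $v$ be the sum of the patterns for $R$, and $y$ the sum of all patterns. Since decoding rounds up, $p_tv_t\ge\eta z_t$. By (3) and Lemmas 6 and 7,

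$$\Delta(d,y)\le\Delta(d,v+\bar y)+\Delta(v+\bar y,y)\le8\varepsilon P.$$

The packing therefore has value at least $c(U)-18\varepsilon P\ge(1-22\varepsilon)\mathrm{OPT}$.

There are $n^{O(E\lambda)}$ choices for each of $U$ and $z$, and $m^2n^{O(E\lambda^2)}$ choices for $R$. Each combination takes time $n^{O(E\lambda)}|I|^{O(1)}$. For an arbitrary prescribed error $\varepsilon$, run the algorithm with $E$ the least power of two that is at least $22/\varepsilon$. □

## 4. A lower bound on the running time

The scheme is exponential in roughly $\varepsilon^{-1}\log n$. We now show that a satisfiability problem of about this size can be encoded in the choice of the cardinalities. We use the following form of the hypothesis of Stearns and Hunt [20].

**Satisfiability Hypothesis (SH).** There is no $\kappa>0$ for which 3-SAT with $\nu$ clauses can be decided deterministically in time $2^{O(\nu^{1-\kappa})}$.

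SH is weaker than the Exponential Time Hypothesis. The recently announced refutations of the latter do not refute SH; see [16, 17].

Let $\varphi$ be a list of $M$ clauses with at most two literals each. Let $u(\varphi)$ be the least number of clauses left unsatisfied by a truth assignment. Take both literals of every occurring variable and number them $1,\dots,N$, where $N\le4M$. Let $d_s$ be the number of clauses containing the variable of literal $s$.

For an integer $G\ge2$ put

$$\delta=1/G,\qquad k_1=1,\qquad k_{s+1}=\lceil(1+\delta)k_s\rceil,\qquad\omega=Mk_N+1.$$

Since $k_{s+1}+G\le(1+\delta)(k_s+G)$, we have $k_N\le(G+1)e^{4M/G}$.

Each knapsack $j$ has a *size* $\sigma_j\le M$ and at most two literals as its *modes*:

- For each clause there is a knapsack of size $1$, whose modes are the literals of the clause.
- For each variable, with literals $s$ and $s'$, there is a knapsack of size $d_s=d_{s'}$ with modes $s$ and $s'$.

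The total size $B$ is at most $3M$. If $s$ is the smallest mode of $j$ with $k\le\sigma_jk_s$, set

$$b_j(k)=\sigma_jk_s\,\omega^{N-s}.$$

If there is no such mode, set $b_j(k)=0$. As $\sigma_jk_s<\omega$, each $b_j$ is nonincreasing. It takes at most two positive values.

For each literal $s$ there is a class of items of weight $\omega^{N-s}$. It consists of $d_sk_s$ *premium* items of value $(1+\delta)/k_s$ and $Bk_s$ *plain* items of value $1/k_s$. Multiplying by $G\prod_sk_s$ makes the values integral, and we suppress this factor. The length of the instance and the time to construct it are bounded by

$$(MG)^{O(1)}2^{O(M/G)}.\tag{5}$$

A variable knapsack is meant to exhaust the premium items of its false literal. Gadgets of this kind are familiar from scheduling [9]. The point here is that each further literal increases the number of items only by a factor of about $1+\delta$.

**Lemma 9.** *The constructed instance has $\mathrm{OPT}=(1+\delta)B-\delta u(\varphi)$.*

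**Proof.** ($\ge$) Take an optimal truth assignment. Each variable knapsack receives all premium items of its false literal. Each satisfied clause receives $k_s$ premium items of one of its true literals $s$; at most $d_s$ clauses draw on that class. Each other clause receives $k_s$ plain items of one of its literals $s$. This is a packing of the stated value.

($\le$) Given a packing, let $s(j)$ be the smallest mode $s$ of $j$ with $|S_j|\le\sigma_jk_s$. Such a mode exists because the weights are positive.

Fix $j$ and write $s=s(j)$. Items of classes before $s$ are too heavy for knapsack $j$. Apart from the premium items of class $s$, every item in it has value at most $1/k_s$, since $(1+\delta)/k_{s+1}\le1/k_s$. If it contains $\pi_jk_s$ premium items of class $s$, its value is therefore at most $\sigma_j+\delta\pi_j$. Moreover $\pi_j\le\sigma_j$.

Declare $s(j)$ false for every variable knapsack $j$. This defines a truth assignment. For a false literal $s$, the knapsacks with $s(j)=s$ have $\sum\pi_j\le d_s$, and these bounds add up to $B-M$. A knapsack whose mode $s(j)$ is true belongs to a satisfied clause and has $\pi_j\le1$. There are at most $M-u(\varphi)$ such knapsacks. Thus $\sum_j\pi_j\le B-u(\varphi)$, which gives the bound. □

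**Theorem 10.** *Assume SH, and let $C\ge1$ and $0\le\rho<1$ be constants. Then CMKP has no deterministic approximation scheme with running time $2^{O(\varepsilon^{-C})}|I|^{O(\varepsilon^{-\rho})}$. This holds even if each capacity function takes at most two positive values.*

**Proof.** The quasilinear PCP theorem [1, 7] maps a 3-SAT formula with $\nu$ clauses, in polynomial time, to one with at most $\nu(\log\nu)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates a fixed positive fraction of the new clauses.

The gadget of [13] replaces each new clause by ten clauses of at most two literals, using one auxiliary variable. The best choice of that variable satisfies seven of them if the original clause is true, and six otherwise. We obtain a formula $\varphi$ with $M\le\nu(\log\nu)^{O(1)}$ clauses. For an absolute constant $\gamma\in(0,1)$, it has $u(\varphi)=3M/10$ in the satisfiable case and $u(\varphi)\ge(3/10+\gamma)M$ otherwise.

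Apply the construction with $G=\lceil M^{1/(2C)}\rceil+1$, and run the supposed scheme with $\varepsilon=\gamma\delta/7$. Since $\mathrm{OPT}\le6M$, its additive error is less than $\gamma\delta M$. By Lemma 9, it distinguishes the two cases.

By (5), the logarithm of the total running time is

$$O\bigl(G^C+G^\rho(M/G+\log M)+\log\nu\bigr)=O\bigl(M^{1/2}\log M+M^{1-(1-\rho)/(2C)}+\log\nu\bigr).$$

This is $O(\nu^{1-\kappa})$ for some $\kappa>0$, contradicting SH. □

Theorem 10 does not exclude time $f(\varepsilon)|I|^{O(1)}$ with $f$ growing faster than $2^{\mathrm{poly}(1/\varepsilon)}$. We leave this possibility open.

## 5. Expanding knapsacks

Without monotonicity, removing an item may destroy feasibility. For a single knapsack this is harmless. Guess the largest value $c^*$ in an optimal solution, delete the more valuable items, and round the other values down to multiples of $\varepsilon c^*/n$. Computing the least weight for each cardinality and each rounded value then gives a fully polynomial approximation scheme, as in [3]. The situation changes with the second knapsack.

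**Proposition 11.** *For two knapsacks with the same nondecreasing capacity function, achieving an approximation ratio greater than $1/2$ is $\mathcal{NP}$-hard.*

**Proof.** It is $\mathcal{NP}$-complete to decide whether $2k$ positive integers of sum $2A$ can be split into two sets, each of cardinality $k$ and sum $A$ [12]. Add $2A$ to each integer to obtain the weights, and give every item value $1$. Set $b(r)=0$ for $r<k$ and $b(r)=(2k+1)A$ for $r\ge k$.

A nonempty feasible knapsack holds exactly $k$ items. Hence $\mathrm{OPT}=2k$ if the split exists, and $\mathrm{OPT}\le k$ otherwise. □

Adding knapsacks of capacity zero extends the hardness to every $m\ge2$. For fixed $m$ the bound is tight, because one sacrificed knapsack supplies enough light items to restore the cardinalities of all the others.

**Proposition 12.** *For arbitrary capacity functions and $0<\varepsilon<1/2$, a packing of value at least $(1/2-\varepsilon)\mathrm{OPT}$ can be found in time $n^{O(m^2/\varepsilon)}|I|^{O(1)}$.*

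**Proof.** Let $K=\lceil2m/\varepsilon\rceil$ and fix an optimal packing $S_1,\dots,S_m$. If $|S_j|\le2K$, guess $S_j$. Otherwise call $j$ *long*, and guess $|S_j|$, the set $A_j$ of its $K$ lightest items, and the set $C_j$ of the $K$ most valuable items of $S_j\setminus A_j$. There are $n^{O(mK)}$ guesses. If no knapsack is long, we are done.

Among the long knapsacks, choose $j^*$ so that the largest weight $\alpha$ in $A_{j^*}$ is as small as possible. Every unguessed item of a long knapsack weighs at least $\alpha$. Leave $j^*$ empty and keep $A_{j^*}$ in reserve.

Complete the other long knapsacks by a linear program that maximizes the value. Knapsack $j$ may take fractions of the unguessed items that have weight at least $\alpha$ and value at most $\min_{i\in C_j}c_i$. Including its guessed items, it must have cardinality exactly $|S_j|$ and weight at most $b_j(|S_j|)$. Each item is used to a total extent of at most one. Together with the guessed items, the fractional optimum has value at least $\mathrm{OPT}-c(S_{j^*})$.

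There is one constraint for each item, and there are at most $2m$ others. An optimal basic solution therefore assigns at most $2m$ items fractionally. Remove these items. Each has value at most $\mathrm{OPT}/K$, so the loss is at most $\varepsilon\,\mathrm{OPT}$.

The cardinality of knapsack $j$ drops by an integer $r_j$, and its weight drops by at least $\alpha r_j$. Since $\sum_jr_j\le2m\le K$, we can give each knapsack $j$ exactly $r_j$ reserve items, which restores feasibility. The resulting packing has value at least $(1-\varepsilon)\mathrm{OPT}-c(S_{j^*})$.

Running the single-knapsack scheme on each knapsack alone yields a packing of value at least $(1-\varepsilon)c(S_{j^*})$. The better of the two packings has value at least $(1/2-\varepsilon)\mathrm{OPT}$. □

We do not know whether the ratio $1/2-\varepsilon$ can be reached in polynomial time when the number of expanding knapsacks is part of the input.
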